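\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Main Results (Informal)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{MINRES in Finite Precision: From Stability of the Iterates to Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-type methods for nonconvex optimization stop their inner solver, usually the conjugate gradient method (CG) or the minimal residual method (MINRES), long before it converges. They rely on the solver to detect nonpositive curvature and, until then, to produce descent directions of increasing length. These properties are proved using the orthogonality of the Lanczos vectors, which rounding errors destroy. We show that MINRES does not need this orthogonality. Under Paige's standard error relations, every computed iterate is within relative distance $O(1/\log(1/\delta))$, plus an additive $O(\sqrt\delta)$, of the exact MINRES iterate of one nearby augmented problem. Here $\delta$ is the local error times a polynomial in the iteration count and a condition number. Until nonpositive curvature is detected, the relative distance is $O(1/\log^2(1/\delta))$. Both rates are sharp. It follows that the monotonicity properties of MINRES hold without reorthogonalization, up to factors that tend to one as the precision grows. The corresponding statement for CG is false. With arbitrarily small errors, and before any nonpositive curvature is detected, one CG step can shrink the iterate by an arbitrarily large factor or turn it uphill.
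\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\R^{d\times d}$ be symmetric, with no assumption on its inertia or rank, and let $b\in\R^d$. We study the MINRES method of Paige and Saunders \cite{PS75} for
\begin{equation}\label{eq:ls}
\min_{x\in\R^d}\|Ax-b\|^2 .
\end{equation}
In a Newton-type method, $A$ is a Hessian and $-b$ is a gradient. The solver is stopped early, and its iterate serves as a step for the model $m(x)\triangleq\frac12x^\T Ax-b^\T x$. What matters is therefore the geometry of \emph{unconverged} iterates. Steihaug \cite{St83} showed that, until nonpositive curvature (NPC) is met, the CG iterates decrease $m$ and grow in norm. This is why a trust-region solver may stop at the first iterate that leaves the region. Fong and Saunders \cite{FS12} proved such properties for MINRES when $A\succ0$. Liu and Roosta \cite{LR22} extended them to every symmetric $A$ and showed that MINRES detects NPC through a scalar it already computes. They proposed MINRES as a replacement for CG in nonconvex optimization, and developed this proposal in \cite{LR22b}.

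All of these results assume exact arithmetic. In floating point, the Lanczos vectors can lose orthogonality completely within a few dozen steps. Restoring it means storing the whole basis, which is what short recurrences are meant to avoid. It is thus unclear whether the theory says anything about the algorithm that is actually run.

The existing rounding error theory does not settle this. Building on the analysis of Paige \cite{P76,P80}, Greenbaum \cite{G89} proved that the computed tridiagonal matrix is the exact Lanczos matrix of a larger problem. Paige \cite{P10} showed that the larger matrix can be taken close to a direct sum of $A$ and a tridiagonal matrix, and Chen \cite{C26} recently showed that it can be taken close to a direct sum of copies of $A$. These theorems identify the computed \emph{scalars} with exact ones. The computed and exact \emph{iterates} then have the same coordinates, but in two bases that differ by order one. The known consequences for linear systems concern the sizes of residuals and errors \cite{CG96,DGK98,G89,P19}, and the identities that rest on local orthogonality alone \cite{MT19,ST02}. They show that the two iterates are close once both have converged. Computed and exact trajectories have been compared numerically \cite{GHK18}, as has the stability of CG and MINRES on inconsistent systems \cite{LLR24}. We know of no theorem that locates a computed iterate after orthogonality is lost and before convergence.

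We prove such a theorem for MINRES, with the sharp dependence on the precision, and show that none is possible for CG on indefinite problems. This gives a precise sense in which MINRES is the better subproblem solver, and one that cannot be seen in exact arithmetic.

Notation and a summary of the results complete this section. Section~\ref{sec:review} describes MINRES in finite precision. Section~\ref{sec:main} treats NPC detection, the stability of the iterates, and monotonicity. Section~\ref{sec:examples} gives the examples that prove sharpness and the failure of CG, and Section~\ref{sec:conclusions} concludes.

\subsubsection*{Notation and definitions}

Norms are Euclidean or spectral, and $e_j$ is the $j$th coordinate vector. Vectors are padded with zeros whenever the dimensions require it. The symbol $\T$ denotes transposition without conjugation, and $\ii$ is the imaginary unit. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $a\asymp a'$ means $ca'\le a\le Ca'$. We start from $x_0=0$ and scale so that $\|A\|\le1$ and $\|b\|=1$.

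\begin{definition}[$\eps$-run]\label{def:run}
Let $\eps>0$. An \emph{$\eps$-run of length $k$} consists of unit vectors $v_1=b,v_2,\dots,v_{k+1}$ and scalars $\alpha_j\in\R$, $\beta_{j+1}>0$ such that, with $v_0=0$ and for $1\le j\le k$,
\begin{equation}\label{eq:run}
Av_j=\beta_jv_{j-1}+\alpha_jv_j+\beta_{j+1}v_{j+1}+f_j,\qquad
\|f_j\|\le\eps,\qquad \beta_{j+1}|v_j^\T v_{j+1}|\le\eps .
\end{equation}
\end{definition}

Nothing is assumed about $v_i^\T v_j$ for $|i-j|\ge2$, and $k$ may exceed $d$. Paige \cite{P76,P80} proved that the Lanczos process with unit roundoff $\mathrm u$ satisfies \eqref{eq:run}, once its vectors are normalized exactly, with $\eps=O(d^{3/2}\mathrm u)$ as long as $k\eps\ll1$. The definition also covers inexact Hessian-vector products. A final coefficient $\beta_{k+1}=0$ can be replaced by an arbitrarily small positive number.

\subsubsection*{Contributions}

In the following summary, $L$ stands for the logarithm of $1/\eps$, less a multiple of the logarithms of the iteration count and of a condition number.

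\begin{informal}\leavevmode
\begin{enumerate}[label=\textbf{Property (\Roman*)},wide]
\item The curvature that MINRES reports for its residual is accurate, however much orthogonality has been lost (Theorem~\ref{thm:npc}).
\item For definite and indefinite $A$ alike, all computed iterates are within relative distance $O(1/L)$, up to a negligible additive term, of the exact iterates of one nearby problem. Before NPC is detected, the distance is $O(1/L^2)$ (Theorem~\ref{thm:main}).
\item Before NPC is detected, the computed iterates are descent directions. The quantities $\|x_j\|$, $b^\T x_j$ and $m(x_j)$ are monotone up to factors $1+O(1/L^2)$, $1+O(1/L)$ and $1+O(e^{-L})$, respectively (Theorem~\ref{thm:mono}).
\item Both rates in Property (II) are attained, and $\|x_j\|$ can decrease by a relative amount of order $1/L^4$ (Theorem~\ref{thm:sharp}). No power of $\eps$ can replace these logarithms.
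\item For CG, the stability of the iterates, the growth of their norms, and the descent property all fail for arbitrarily large $L$ (Theorem~\ref{thm:cg}).
\end{enumerate}
\end{informal}

\begin{remark}
These results have three consequences for Newton-type methods.
\begin{itemize}
\item Steihaug's stopping rule remains justified for MINRES. Before NPC is detected, an iterate that has left the trust region can come back only to a thin layer at its boundary. A CG iterate can come back almost to the center.
\item The norm of a MINRES iterate can be read off from its coordinates in the Lanczos basis, as is done in Lanczos-based trust-region solvers \cite{GLRT99}, even when that basis is far from orthonormal.
\item One exact property is lost. In exact arithmetic the NPC direction $r$ satisfies $b^\T r=\|r\|^2>0$, which the line searches of \cite{LR22,LR22b} use. In an $\eps$-run it can point almost straight uphill. Remark~\ref{rem:uphill} gives a remedy.
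\end{itemize}
\end{remark}

\section{MINRES in finite precision: Review}
\label{sec:review}

Fix an $\eps$-run of length $k$. The material in this section is known. Appendix~\ref{sec:appendix} contains short proofs of its two lemmas, with the constants that we use.

\subsubsection*{Lanczos process}

Let $V_j=[v_1,\dots,v_j]$, $V=V_{k+1}$ and $F=[f_1,\dots,f_k]$. Let $T$ be the symmetric tridiagonal matrix of order $k+1$ with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_{j+1}$. Its last diagonal entry is arbitrary. Write $T_j$ and $\wT_j$ for its leading $j\times j$ and $(j+1)\times j$ blocks. Let $J$ consist of the first $k$ columns of $I_{k+1}$, and put $\wT=\wT_k=TJ$. Then
\begin{equation}\label{eq:AV}
AVJ=V\wT+F,\qquad \|F\|\le\sqrt k\,\eps,\qquad V^\T V=I+U+U^\T,
\end{equation}
where $U$ is strictly upper triangular. The matrix $U$ need not be small, but it nearly commutes with $T$ outside the last column.

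\begin{lemma}[Paige \cite{P76,P80}]\label{lem:paige}
The matrix $E\triangleq(TU-UT)J$ is upper triangular, and $\|E\|\le2k\eps$.
\end{lemma}

For $z\in\mathbb C$, the null space of $(\wT-zJ)^\T$ is spanned by the vector of Lanczos polynomials $p(z)=(p_1(z),\dots,p_{k+1}(z))^\T$, with $p_1=1$. Let $p^{[l]}$ be $p(z)$ with all entries after the $l$th set to zero, and let $K_l=\|p^{[l]}\|^2$. The three-term recurrence gives
\begin{equation}\label{eq:trunc}
(T-zI)p^{[l]}=\beta_{l+1}(p_le_{l+1}-p_{l+1}e_l),\qquad 1\le l\le k .
\end{equation}

\subsubsection*{Iterates}

For $0\le j\le k$, and with $y_0=0$, set
\[
y_j=\operatorname*{arg\,min}_{y\in\R^j}\|e_1-\wT_jy\|,\qquad h_j=e_1-\wT_jy_j,\qquad \phi_j=\|h_j\|,\qquad x_j=Vy_j,\qquad r_j=Vh_j .
\]
Then $x_j$ is the MINRES iterate and $r_j$ is the recursively updated residual. They satisfy $b-Ax_j=r_j-Fy_j$. We measure conditioning by
\[
\kappa\triangleq\max\{1,\,1/\sigma_{\min}(\wT)\}.
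\]

\begin{remark}
As in \cite{DGK98}, we treat the small least-squares problem and the products $Vy_j$ and $Vh_j$ as exact. The rounding errors in these steps do not feed back into the Lanczos recurrence. They are analyzed separately in \cite{SVM00}.
\end{remark}

Since $\wT_j^\T h_j=0$, we have $h_j=\phi_j^2\,p^{[j+1]}(0)$. For the same reason, $h_i^\T h_j=\phi_j^2$ for $i\le j$, and $h_i^\T Th_j=0$ for $i<j$. The curvature reported by MINRES is
\begin{equation}\label{eq:rho}
\rho_{l-1}\triangleq\frac{h_{l-1}^\T Th_{l-1}}{\phi_{l-1}^2}=-\frac{\beta_{l+1}p_l(0)p_{l+1}(0)}{K_l(0)},\qquad 1\le l\le k .
\end{equation}
In the notation of \cite{LR22}, $\rho_{l-1}=-c_{l-1}\gamma_l^{(1)}$, and the NPC condition at iteration $l$ is $\rho_{l-1}\le0$. If $\rho_0,\dots,\rho_{j-1}$ are nonzero, expansion in the $T$-conjugate basis $h_0,\dots,h_{j-1}$ gives
\begin{equation}\label{eq:expand}
T_j^{-1}=\sum_{i<j}\frac{h_ih_i^\T}{\rho_i\phi_i^2},\qquad
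T_j^{-1}e_1=\sum_{i<j}\frac{h_i}{\rho_i},\qquad
y_j=\sum_{i<j}\Big(1-\frac{\phi_j^2}{\phi_i^2}\Big)\frac{h_i}{\rho_i}.
\end{equation}
In particular, $T_j\succ0$ if and only if NPC is not detected in the first $j$ iterations \cite[Theorem 1]{LR22}. The CG iterate, in its Lanczos form, is $x_j^{\rm CG}=V_jT_j^{-1}e_1$.

\subsubsection*{Exact models}

\begin{definition}[Exact model]\label{def:model}
An \emph{exact model} of the run consists of symmetric matrices $\bar A=\diag(A,B)$ and $\hat A=\bar A+H$, and a matrix $Q$ with $k+1$ orthonormal columns, such that $Qe_1=b$ and $\hat AQJ=Q\wT$. Its \emph{size} is $\eta\triangleq\max\{\|H\|,2k\eps\}$.
\end{definition}

In an exact model, $\hat x_j\triangleq Qy_j$ is the $j$th iterate of MINRES applied to $(\hat A,b)$ in exact arithmetic, and $\|\hat x_j\|=\|y_j\|$. Since $b$ is padded with zeros, the unperturbed pair $(\bar A,b)$ is equivalent to $(A,b)$.

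\begin{lemma}[Paige \cite{P10}]\label{lem:model}
Every $\eps$-run of length $k$ has an exact model of size at most $28k\eps$.
\end{lemma}

Our main theorem holds for every exact model, whatever the block $B$ is.

\section{MINRES in finite precision: Main properties}
\label{sec:main}

\subsection{Nonpositive curvature detection}

Although $V$ is far from an isometry, it nearly preserves the norms of the vectors $p(z)$. The next lemma makes this precise. For $z=0$ it is close in spirit to the local orthogonality arguments of \cite{CG96,ST02}. We will also need it for imaginary $z$.

\begin{lemma}\label{lem:iso}
Let $z\in\mathbb C$, $p=p(z)$ and $s=U^\T p$. Then
\begin{equation}\label{eq:wronski}
\beta_{l+1}|p_ls_{l+1}-p_{l+1}s_l|\le2k\eps K_l,\qquad 1\le l\le k .
\end{equation}
Let $j\le k$ and $\mu>0$. Suppose that either $|\im z|\ge\mu$, or $z=0$ and $\rho_0,\dots,\rho_{j-1}\ge\mu$. Then
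\begin{equation}\label{eq:iso}
|s_i|\le\frac{2k^2\eps}{\mu}|p_i|\quad(1\le i\le j+1),\qquad
\Big|\,\|Vp^{[j+1]}\|^2-K_{j+1}\Big|\le\frac{4k^2\eps}{\mu}K_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
The row vector $p^\T(T-zI)$ is a multiple of $e_{k+1}^\T$, and the last row of $U$ is zero. Hence $p^\T TU=zs^\T$, and Lemma~\ref{lem:paige} gives $s^\T(T-zI)J=-p^\T E$. Multiply on the right by $p^{[l]}$ and use \eqref{eq:trunc}. Since $E$ is upper triangular,
\[
\beta_{l+1}(p_ls_{l+1}-p_{l+1}s_l)=-(p^{[l]})^\T Ep^{[l]},
\]
which proves \eqref{eq:wronski}.

Under either hypothesis, $\beta_{l+1}|p_lp_{l+1}|\ge\mu K_l$ for $l\le j$. For $z=0$ this is \eqref{eq:rho}. Otherwise, \eqref{eq:trunc} gives $(p^{[l]})^*(T-zI)p^{[l]}=-\beta_{l+1}\bar p_lp_{l+1}$, whose imaginary part is $-K_l\im z$. Dividing \eqref{eq:wronski} by this lower bound, we get
\[
|s_{l+1}/p_{l+1}-s_l/p_l|\le2k\eps/\mu .
\]
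As $s_1=0$, the first bound in \eqref{eq:iso} follows. The second follows from $\|Vp^{[j+1]}\|^2=K_{j+1}+2\operatorname{Re}\sum_{i\le j+1}\bar p_is_i$.
\end{proof}

\begin{theorem}[Reliability of the NPC condition]\label{thm:npc}
In every $\eps$-run of length $k$,
\[
|r_j^\T Ar_j-\rho_j\phi_j^2|\le3k\eps\,\phi_j^2,\qquad 0\le j<k .
\]
If $j\le k$ and $\rho_0,\dots,\rho_{j-1}\ge\mu>0$, then $\big|\|r_j\|^2-\phi_j^2\big|\le(4k^2\eps/\mu)\,\phi_j^2$.
\end{theorem}

\begin{proof}
Take $z=0$ and $l=j+1$. We have $(Vp^{[l]})^\T v_{l+1}=s_{l+1}$ and $(Vp^{[l]})^\T v_l=p_l+s_l$. By \eqref{eq:AV}, \eqref{eq:trunc} and \eqref{eq:rho},
\[
(Vp^{[l]})^\T AVp^{[l]}=\rho_jK_l+\beta_{l+1}(p_ls_{l+1}-p_{l+1}s_l)+(Vp^{[l]})^\T Fp^{[l]} .
\]
The second term is at most $2k\eps K_l$ in modulus by \eqref{eq:wronski}. The third is at most $k\eps K_l$, because $\|V_k\|\le\sqrt k$. Since $h_j$ is a multiple of $p^{[l]}$, this proves the first claim. The second claim is \eqref{eq:iso}.
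\end{proof}

\begin{remark}[NPC condition with a margin]
Let $\mu\ge8k^2\eps$, and stop at the first $j$ with $\rho_j<\mu$. Theorem~\ref{thm:npc} shows that $r_j\ne0$ and $r_j^\T Ar_j\le3\mu\|r_j\|^2$, and that all earlier residuals have positive curvature. If $\rho_j\le-3k\eps$, then $r_j$ is a true NPC direction of $A$.
\end{remark}

\subsection{Stability of the iterates}

The following theorem is our main result.

\begin{theorem}[Computed iterates follow exact ones]\label{thm:main}
There are absolute constants $C,\delta_0>0$ with the following property. Take an $\eps$-run of length $k$, an exact model of size $\eta$, and a number $\delta$ with $\eta k^2\kappa^2\le\delta\le\delta_0$. Then, for every $1\le j\le k$,
\begin{equation}\label{eq:main}
\|x_j-\hat x_j\|\le\frac{C}{\log^{\nu}(1/\delta)}\,\|\hat x_j\|+8\sqrt\delta .
\end{equation}
Here $\nu=1$ in general, and $\nu=2$ if NPC is not detected in the first $j$ iterations.
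\end{theorem}

\begin{remark}\label{rem:apriori}
The hypothesis involves only the computable quantity $\kappa$, so $A$ may be singular. For nonsingular $A$ it can be checked in advance. By Lemma~\ref{lem:model} and Lemma~\ref{lem:kappa} of the appendix, there is an exact model for which one may take $\delta=448\,\eps k^5\|A^{-1}\|^2$, provided that this number is at most $\delta_0$.
\end{remark}

The first $j$ steps form an $\eps$-run with the same exact model, and with no larger $\eta$ or $\kappa$. It therefore suffices to treat $j=k$, and we drop this index from $x,\hat x,y,h,\phi$. Define the iteration and residual polynomials
\[
q(z)=p(z)^\T Jy,\qquad \pi(z)=p(z)^\T h=1-zq(z),
\]
and, for $\Theta>0$,
\[
M(\Theta)=\max_{|z|\le2\Theta}|\pi(z)|\ge1,\qquad \omega(\Theta)=\frac{|\pi(\ii\Theta)|}{\|p(\ii\Theta)\|}.
\]
The proof splits the spectrum of $\bar A$ at $\pm\Theta$. On the inner part, the local errors are amplified by about $M(\Theta)$. On the outer part the amplification is uncontrolled, but there the computed and exact residuals are both of size about $\omega(\Theta)$.

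\begin{lemma}\label{lem:split}
For every $\Theta\ge k\eta$,
\[
\|x-\hat x\|\le\frac{6\,\omega(\Theta)}{\Theta}+\frac{8\eta\|y\|}{\Theta}+\frac{8\eta M(\Theta)}{\Theta^2}.
\]
\end{lemma}

\begin{proof}
Pad $V$ and $F$ with zero rows, and let $W=V-Q$ and $G=F+HQJ$. Then
\begin{equation}\label{eq:W}
We_1=0,\qquad \bar AWJ=W\wT+G,\qquad \|G\|\le2\eta,\qquad x-\hat x=WJy .
\end{equation}
Let $P$ be the spectral projector of $\bar A$ for the eigenvalues with $|\lambda|>\Theta$. Write $\omega=\omega(\Theta)$ and $M=M(\Theta)$.

\emph{Eigenvalues with $|\lambda|>\Theta$.} Define
\[
a=\Theta^2(\wT^\T\wT+\Theta^2I)^{-1}J^\T h\in\R^k,\qquad
\zeta=h+\frac{\ii}{\Theta}(\wT+\ii\Theta J)a=(h-Ja)+\frac{\ii}{\Theta}\wT a .
\]
Note that $\|a\|\le\|h\|\le1$. Since $J^\T\wT=T_k$ is symmetric,
\begin{equation}\label{eq:normal}
(\wT-\ii\Theta J)^\T(\wT+\ii\Theta J)=\wT^\T\wT+\Theta^2I .
\end{equation}
Together with $\wT^\T h=0$, this gives $(\wT-\ii\Theta J)^\T\zeta=0$, so $\zeta$ is a multiple of $p(\ii\Theta)$. Moreover, $p(\ii\Theta)^*=p(-\ii\Theta)^\T$ annihilates $\wT+\ii\Theta J$, and hence also $h-\zeta$. Thus $\zeta$ is the orthogonal projection of $h$ onto the span of $p(\ii\Theta)$, and $\|\zeta\|=\omega$.

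Because $\Theta\ge2k^2\eps$, Lemma~\ref{lem:iso} gives $\|V\zeta\|\le\sqrt3\,\omega$, and so $\|W\zeta\|\le3\omega$. The matrix $W$ is real, so we may separate real and imaginary parts:
\[
\|W(h-Ja)\|\le3\omega,\qquad \|W\wT a\|\le3\Theta\omega .
\]
By \eqref{eq:W}, $\|PWJa\|\le\|\bar AWJa\|/\Theta\le3\omega+2\eta/\Theta$. Hence $\|PWh\|\le6\omega+2\eta/\Theta$. Finally, \eqref{eq:W} gives $\bar A(x-\hat x)=-Wh+Gy$, so that
\begin{equation}\label{eq:high}
\|P(x-\hat x)\|\le\frac{6\omega}{\Theta}+\frac{2\eta}{\Theta^2}+\frac{2\eta\|y\|}{\Theta}.
\end{equation}

\emph{Eigenvalues with $|\lambda|\le\Theta$.} Consider the system
\[
(\wT-zJ)\,\xi(z)=Jy-q(z)e_1 .
\]
It is consistent, because $p(z)^\T$ annihilates its right-hand side. Back substitution in rows $2,\dots,k+1$ shows that the solution is unique and is a polynomial, $\xi(z)=\sum_l\xi_lz^l$. Applying $W$ and using \eqref{eq:W}, we obtain
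\[
x-\hat x=(\bar A-zI)WJ\xi(z)-G\xi(z).
\]
Project this identity onto the eigenspace of $\bar A$ for an eigenvalue $\lambda$, and set $z=\lambda$. The first term vanishes. Summing over $\lambda$ gives $x-\hat x=-\sum_l\bar A^lG\xi_l$, and therefore
\[
\|(I-P)(x-\hat x)\|\le2\eta\sum_l\Theta^l\|\xi_l\| .
\]

It remains to bound the coefficients. The symmetry of $T_k$ implies $\|(\wT-zJ)\xi\|\ge|\im z|\,\|\xi\|$. On the circle $|z|=2\Theta$ we have $|q(z)|\le M/\Theta$ and $|1-z^2/(4\Theta^2)|=|\im z|/\Theta$. On this circle, the polynomial $\Xi(z)=(1-z^2/(4\Theta^2))\,\xi(z)$ is thus bounded in norm by $D\triangleq\|y\|/\Theta+M/\Theta^2$. By Cauchy's estimate, its coefficients satisfy $\sum_l\Theta^l\|\Xi_l\|\le2D$. Multiplying by the power series of $(1-z^2/(4\Theta^2))^{-1}$ gives $\sum_l\Theta^l\|\xi_l\|\le\frac83D$. Hence $\|(I-P)(x-\hat x)\|\le6\eta D$, and adding \eqref{eq:high} completes the proof.
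\end{proof}

The next lemma shows that $M(\Theta)$ can be large only if $\omega(\Theta)/\Theta$ is small compared with $\|y\|$. Its bound does not depend on the degree of $\pi$. The idea of bounding the growth of a function through its reciprocal comes from the theorems of Krein and Matsaev on entire functions; see \cite{L96}.

\begin{lemma}\label{lem:growth}
The zeros of $\pi$ are real and have modulus at least $1/\kappa$. They are positive if $T_k\succ0$. Let $\nu=2$ if $T_k\succ0$, and $\nu=1$ otherwise. Then, for every $\Theta>0$,
\[
\log M(\Theta)\le120\,(16\Lambda)^{1/\nu},\qquad\text{where}\quad \Lambda\triangleq\max\Big\{1,\frac{\Theta\|y\|}{\omega(\Theta)}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{The zeros.} These are the harmonic Ritz values \cite{PPV95}, and we derive the facts that we need. Let $N=\wT^\T\wT$. The columns of $Y=\wT N^{-1/2}$ and the vector $h/\phi$ form an orthonormal basis, so
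\[
p(z)=\pi(z)h/\phi^2+Y\chi(z)
\]
for some $\chi(z)\in\mathbb C^k$. The equation $\wT^\T p(z)=zJ^\T p(z)$ becomes
\[
(I-zS)\chi(z)=z\pi(z)g,\qquad S\triangleq N^{-1/2}T_kN^{-1/2},\qquad g\triangleq N^{-1/2}J^\T h/\phi^2 .
\]
The matrix $S=N^{-1/2}J^\T Y$ is symmetric and satisfies $\|S\|\le\kappa$. It is positive definite if $T_k$ is. If $\pi(z)=0$, then $\chi(z)\ne0$, so $1/z$ is an eigenvalue of $S$. This proves the claims about the zeros.

\emph{A bound on $1/\pi$.} Let $\Sigma=\R$ if $\nu=1$, and $\Sigma=[0,\infty)$ if $\nu=2$. For $z\notin\Sigma$,
\begin{equation}\label{eq:kernel}
\frac{\|p(z)\|^2}{|\pi(z)|^2}=\frac1{\phi^2}+\sum_l\frac{g_l^2|z|^2}{|1-z\lambda_l|^2},
\end{equation}
where the $\lambda_l$ are the eigenvalues of $S$ and the $g_l$ are the coordinates of $g$ in an orthonormal eigenbasis. Let $D=\operatorname{dist}(z,\Sigma)\le|z|$. Then $|1-z\lambda_l|\ge|\lambda_l|D$, and so
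\[
|1-\ii\Theta\lambda_l|\le|1-z\lambda_l|+(|z|+\Theta)|\lambda_l|\le\frac{2|z|+\Theta}{D}\,|1-z\lambda_l| .
\]
Comparing \eqref{eq:kernel} at $z$ and at $\ii\Theta$, term by term, we find
\[
\frac{\|p(z)\|}{|\pi(z)|}\le\frac{|z|(2|z|+\Theta)}{\Theta D\,\omega(\Theta)} .
\]
Since $1-\pi(z)=z\,p(z)^\T Jy$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:recip}
\Big|\frac1{\pi(z)}-1\Big|\le\frac{\Lambda|z|^2}{\Theta D}\Big(1+\frac{2|z|}{\Theta}\Big).
\end{equation}

\emph{Harnack's inequality.} Substitute $z=\Theta w^\nu/(8\Lambda)$ and put $f(w)=\pi(z)$. For both values of $\nu$, the polynomial $f$ has only real zeros. If $\im w>0$, then $\operatorname{dist}(w^\nu,\Sigma)\ge(\im w)^\nu$. For $\nu=2$, this follows from $|w^2-\theta|=|w-\sqrt\theta|\,|w+\sqrt\theta|$ for $\theta\ge0$. Hence \eqref{eq:recip} yields
\[
\Big|\frac1{f(w)}-1\Big|\le\frac{|w|^{2\nu}(1+|w|^\nu)}{8(\im w)^\nu},\qquad \im w>0 .
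\]
In particular, $|f(\ii)|\le2$, and $|1/f(w)|\le2|2w|^6$ whenever $\im w\ge\frac12$. The function
\[
\psi(w)=\log\big(2\,|2w|^6\,|f(w)|\big)
\]
is therefore harmonic and nonnegative on the half-plane $\im w>\frac12$. It satisfies $\psi\ge\log|f|$ there, and $\psi(\ii)\le6$.

Let $R=(16\Lambda)^{1/\nu}\ge1$. By the Poisson representation of a nonnegative harmonic function, $\psi(\ii t)/(t-\frac12)$ is nonincreasing for $t>\frac12$. Hence $\psi(2\ii R)\le24R$. Harnack's inequality on the disc with center $2\ii R$ and radius $3R/2$ then gives
\[
\psi(t+2\ii R)\le5\,\psi(2\ii R)\le120R,\qquad -R\le t\le R .
\]
Since the zeros of $f$ are real, $|f(t+\ii t')|$ is a nondecreasing function of $|t'|$. Thus $\log|f|\le120R$ on the disc $|w|\le R$, whose image is the disc $|z|\le2\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $y=0$, then $x=\hat x=0$. Otherwise $\pi$ is not constant, and we can choose $\Theta>0$ with $M(\Theta)=\delta^{-1/2}$. Put $L=\log(1/\delta)$, and take $\delta_0$ so small that $L>3840$.

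The polynomial $\pi$ has $\pi(0)=1$ and at most $k$ zeros, each of modulus at least $1/\kappa$. Hence $L/2=\log M(\Theta)\le2\Theta k\kappa$. It follows that $\Theta\ge1/(k\kappa)\ge k\eta$, and Lemma~\ref{lem:split} gives
\[
\|x-\hat x\|\le\frac{6\,\omega(\Theta)}{\Theta}+8\delta\|y\|+8\sqrt\delta .
\]
By Lemma~\ref{lem:growth}, $\Lambda\ge(L/240)^\nu/16>1$. Therefore $\omega(\Theta)/\Theta=\|y\|/\Lambda\le C\|y\|/L^\nu$. Since $\delta\le C/L^2$ and $\|y\|=\|\hat x\|$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Monotonicity properties}

Put $t_j=e_1^\T y_j$ and $m_j=\frac12y_j^\T T_jy_j-t_j$. Suppose that $T_k\succ0$. Applied to an exact model, \cite[Theorems 4 and 5]{LR22} state that $\|y_j\|$ and $t_j$ increase with $j$, that $m_j$ decreases, and that $t_j>y_j^\T T_jy_j$ for $1\le j\le k$. We now transfer these properties to the computed vectors.

\begin{theorem}[Monotonicity without orthogonality]\label{thm:mono}
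Consider an $\eps$-run with $\rho_0,\dots,\rho_{k-1}\ge\mu$, where $0<\mu\le1$. Suppose that $L\triangleq\log\big(\mu^4/(k^5\eps)\big)$ exceeds a sufficiently large absolute constant. Then the following hold for $1\le i\le j\le k$.
\begin{enumerate}[label={\bfseries(\alph*)}]
\item $\big|\|x_j\|-\|y_j\|\big|\le CL^{-2}\|y_j\|$, and $\|x_i\|\le(1+CL^{-2})\|x_j\|$.
\item $|m(x_j)-m_j|\le(7k^2\eps/\mu)|m_j|$, and $m(x_j)\le(1-14k^2\eps/\mu)\,m(x_i)<0$.
\item $|b^\T x_j-t_j|\le CL^{-1}t_j$, and $0<b^\T x_i\le(1+CL^{-1})\,b^\T x_j$.
\item $x_j^\T Ax_j\le(1+CL^{-1})\,b^\T x_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a)--(c), the second statement follows from the first and from the exact monotonicity properties. We fix $j$ and omit it as an index where possible.

By \eqref{eq:expand}, $T_k\succeq(\mu/k)I$, so $\kappa\le k/\mu$. Also by \eqref{eq:expand}, $y$ is a nonnegative combination of $h_0,\dots,h_{j-1}$. Each of these satisfies $e_1^\T h_l=\phi_l^2\ge\phi\|h_l\|$. Consequently,
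\begin{equation}\label{eq:t}
\phi\|y\|\le t,\qquad \frac{\mu}{k}\|y\|^2\le y^\T Ty\le t,\qquad t\le-2m_j .
\end{equation}

\textbf{(a)} Use the model of Lemma~\ref{lem:model}, and apply Theorem~\ref{thm:main} with $\delta=28k^5\eps/\mu^2=28\mu^2e^{-L}$. We have $\alpha_1=\rho_0\ge\mu$ and $\alpha_1^2+\beta_2^2=\|\hat Ab\|^2\le4$. Therefore
\[
\|y\|\ge\|y_1\|=\frac{\alpha_1}{\alpha_1^2+\beta_2^2}\ge\frac\mu4,
\]
and $\sqrt\delta\le Ce^{-L/2}\|y\|$. The additive term in \eqref{eq:main} is absorbed, which leaves
\begin{equation}\label{eq:rel}
\|x-\hat x\|\le CL^{-2}\|y\| .
\end{equation}

\textbf{(b)} We have $Ty=e_1-h$ and, by Lemma~\ref{lem:paige}, $UTy=TUy-Ey$. From \eqref{eq:AV},
\[
x^\T Ax=y^\T Ty+2(e_1-h)^\T Uy-y^\T Ey+x^\T Fy,\qquad b^\T x=t+e_1^\T Uy .
\]
The term $e_1^\T Uy$ cancels in $m(x)$, and
\[
m(x)-m_j=-h^\T Uy+\tfrac12(x^\T Fy-y^\T Ey).
\]
By \eqref{eq:iso}, $|h^\T Uy|\le(2k^2\eps/\mu)\phi\|y\|$. The other terms contribute at most $\frac32k\eps\|y\|^2$. The claim now follows from \eqref{eq:t}.

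\textbf{(c)} Let $w=x-\hat x$ and $\hat r=Qh=b-\hat A\hat x$. Then
\[
b^\T x-t=b^\T w=\hat r^\T w+\hat x^\T\hat Aw .
\]
By \eqref{eq:t} and \eqref{eq:rel}, $|\hat r^\T w|\le CL^{-2}t$. We bound the other term by the Cauchy--Schwarz inequality for the matrix absolute value $|\hat A|=(\hat A^2)^{1/2}$.

We have $\hat x=q(\hat A)b$ and $\hat r=\pi(\hat A)b$, where $q$ and $\pi$ are the polynomials of step $j$. The zeros of $\pi$ are positive, so $0\le|\lambda|q(\lambda)=\pi(\lambda)-1\le\pi(\lambda)$ for $\lambda<0$. The negative eigenvalues thus contribute at most $\|\hat r\|\|\hat x\|$ to $\hat x^\T|\hat A|\hat x$, and
\[
\hat x^\T|\hat A|\hat x\le y^\T Ty+2\phi\|y\|\le3t .
\]
Next, $\hat Aw=\hat r-r+Fy+Hx$. By Theorem~\ref{thm:npc} and part (a), $\|\hat Aw\|\le3\phi+3\eta\|y\|$. Since $\eta k/\mu\le1$, \eqref{eq:t} and \eqref{eq:rel} give
\[
w^\T|\hat A|w\le\|w\|\,\|\hat Aw\|\le CL^{-2}t .
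\]
Hence $|\hat x^\T\hat Aw|\le CL^{-1}t$.

\textbf{(d)} By (b) and (c), $x^\T Ax=2m(x)+2b^\T x\le y^\T Ty+CL^{-1}t\le(1+CL^{-1})t$. Now apply (c) once more.
\end{proof}

\section{Worst-case examples}
\label{sec:examples}

Loss of orthogonality shows itself when an eigenvector that has already been found reappears in later Lanczos vectors \cite{P80}. The next lemma makes this happen at a chosen step.

\begin{lemma}\label{lem:ghost}
Let $T$ be symmetric and tridiagonal of order $n$, with positive off-diagonal entries. Let $u$ and $u'$ be unit vectors with $\|(T-\theta I)u\|\le\eps/4$ and $\|(T-\theta I)u'\|\le\eps/4$. Suppose that, for some $l$, $u$ is supported on indices below $l$ and $u'$ on indices above $l$. Then the columns of
\[
V=I+(u-u')u'^\T
\]
and the entries of $T$ satisfy \eqref{eq:run} for $A=T$, $b=e_1$ and $1\le j\le n$, with $\beta_{n+1}=0$. Moreover,
\begin{equation}\label{eq:ghost}
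\|Vy\|^2=\|y\|^2+2(u^\T y)(u'^\T y),\qquad y\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
We have $Ve_1=e_1$ and $V^\T V=I+uu'^\T+u'u^\T$, which gives \eqref{eq:ghost}. By the assumption on the supports, the columns are unit vectors and consecutive columns are orthogonal. Finally,
\[
TV-VT=(T-\theta I)(u-u')u'^\T-(u-u')u'^\T(T-\theta I)
\]
has norm at most $\eps$.
\end{proof}

The sign of $u$ is at our disposal. The Lanczos algorithm produces exactly this run if each product $Av_j$ is returned as $Av_j-f_j$ and all other operations are exact. We do not claim that a particular rounding mode generates these errors. Examples with exact rounding appear in \cite{S26}, for condition numbers beyond the reciprocal of the unit roundoff. Here the projected problems have condition numbers that are only polylogarithmic in $1/\eps$.

The matrices below have $\|T\|\ge1$. To meet our normalization, we divide $T$ by $\|T\|$ at the end. This does not increase the errors, and it multiplies all iterates by $\|T\|$.

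\subsection{Sharpness of the logarithmic rates}

\begin{theorem}\label{thm:sharp}
Let $n$ be even and sufficiently large, and let $\eps=2^{-n}$.
\begin{enumerate}[label={\bfseries(\alph*)}]
\item For each $\nu\in\{1,2\}$ there is an $\eps$-run of length $k=n-1$, with $\kappa\le\|A^{-1}\|=O(n^\nu)$ and $\|y_k\|\asymp1$, such that every exact model satisfies
\[
\|x_k-\hat x_k\|\ge c\,n^{-\nu}\|\hat x_k\| .
\]
For $\nu=2$, both $A$ and $T_k$ are positive definite.
\item There is an $\eps$-run with $A=T_n\succeq cn^{-2}I$ and $\|x_n\|\le(1-cn^{-4})\|x_{n-1}\|$.
\end{enumerate}
\end{theorem}

In part (a), Theorem~\ref{thm:main} applies with $\log(1/\delta)\asymp n$. Both of its exponents are therefore optimal.

\begin{proof}
Let $0<g\le n^{-1/2}$. Put $a=0$ if $\nu=1$, and $a=2$ if $\nu=2$. Define $T$ by
\[
\alpha_1=\alpha_n=8,\qquad \alpha_2=\dots=\alpha_{n-1}=a,\qquad \beta_2=\beta_n=g,\qquad \beta_3=\dots=\beta_{n-1}=1 .
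\]
Then $8\le\|T\|\le9$. Let $B_a$ be the middle block, of order $n-2$. For $a=2$, the quadratic form of $B_2$ is $\xi_2^2+\xi_{n-1}^2+\sum_{j=2}^{n-2}(\xi_j+\xi_{j+1})^2$. It follows that $T\succeq\frac12\diag(8,B_2,8)\succeq cn^{-2}I$. For $a=0$, the order of $B_0$ is even, so $\sigma_{\min}(B_0)\ge2/n$. Eliminating the first and last unknowns changes $B_0$ by at most $1/(8n)$ in norm. In both cases $\|T^{-1}\|=O(n^\nu)$.

\emph{The vectors $u$ and $u'$.} By the intermediate value theorem, there is $\tau\in(0,\frac15)$ with
\[
\theta\triangleq a+\tau+1/\tau=8+g^2\tau .
\]
The sequence $(1,g\tau,g\tau^2,\dots)$ satisfies the equation $Tu=\theta u$ in the first $n/2$ rows. Keep its first $n/2-1$ entries and normalize, to obtain $u$. Let $u'$ be $u$ with the order of the entries reversed. Both residuals are $O(5^{-n/2})$, so Lemma~\ref{lem:ghost} applies. Also, $\|u-e_1\|=\|u'-e_n\|\le g$.

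\emph{The residual.} Let $p=p(0)$, and write $y,h,\phi$ for the quantities of step $k=n-1$. Thus $h=p/\|p\|^2$ and $\phi=1/\|p\|$. We have $p_1=1$ and $p_2=-8/g$. The sequence $(gp_1,p_2,\dots,p_{n-1},gp_n)$ satisfies the recurrence $\xi_{j+1}=-a\xi_j-\xi_{j-1}$.
\begin{itemize}
\item For $a=2$, its moduli form an arithmetic progression. So $\|p^{[n-1]}\|\asymp n^{3/2}/g$ and $|p_n|\asymp n/g^2$.
\item For $a=0$, its moduli alternate between $g$ and $8/g$. So $\|p^{[n-1]}\|\asymp n^{1/2}/g$ and $|p_n|=8/g^2$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:sizes}
\|p^{[n-1]}\|\le Cg\sqrt n\,|p_n|,\qquad |e_n^\T h|\asymp\phi\asymp g^2n^{1-\nu}.
\end{equation}

\emph{The iterate.} We have $T^{-1}e_n=p/(8p_n+gp_{n-1})$ and $|gp_{n-1}|\le|p_n|$. The vector $T^{-1}e_1$ is the reversal of $T^{-1}e_n$, so both have norm $O(1)$. Since $\|T^{-1}\|\phi=O(1)$, the vector $y=T^{-1}(e_1-h)$ also has norm $O(1)$. Multiplying $Ty=e_1-h$ by $u^\T$ and by $u'^\T$ gives
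\[
\theta\,u^\T y=1+o(1),\qquad \theta\,u'^\T y=-e_n^\T h+O(g\phi)+O(2^{-n}).
\]
In particular, $\|y\|\asymp1$. For both choices of $g$ below, $2^{-n}=o(\phi)$. After replacing $u$ by $-u$ if necessary, \eqref{eq:ghost} then yields
\begin{equation}\label{eq:excess}
\|x_{n-1}\|^2\ge\|y\|^2+c_1\phi
\end{equation}
for an absolute constant $c_1>0$.

\textbf{(a)} Take $g=n^{-1/2}$, so that $\phi\asymp n^{-\nu}$. In every exact model, $\|\hat x_k\|=\|y\|$. By \eqref{eq:excess}, $\|x_k-\hat x_k\|\ge\|x_k\|-\|y\|\ge cn^{-\nu}\|y\|$.

\textbf{(b)} Take $a=2$ and $g^2=c_0n^{-3}$, where $c_0\in(0,1]$ is a small constant. Then $\phi\asymp c_0n^{-4}$. The last iterate has coordinates $y_n=T^{-1}e_1=y+T^{-1}h$. As $u'^\T y_n=O(2^{-n})$, \eqref{eq:ghost} gives
\[
\|x_n\|^2\le\|y_n\|^2+O(2^{-n})\le\|y\|^2+2y_n^\T T^{-1}h+O(2^{-n}).
\]
By \eqref{eq:sizes}, $y_n$ is a bounded multiple of $e_1$ plus a remainder of norm $O(g\sqrt n)$. Likewise, $h/\phi$ is a bounded multiple of $e_n$ plus a remainder of norm $O(g\sqrt n)$. The vectors $T^{-1}e_1$ and $T^{-1}e_n$ are bounded, and $e_1^\T T^{-1}e_n=O(\phi)$. Hence
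\[
|y_n^\T T^{-1}h|\le C\phi\,\big(\phi+g\sqrt n+g^2n\|T^{-1}\|\big)\le(Cc_0+o(1))\,\phi .
\]
For small $c_0$, comparison with \eqref{eq:excess} gives $\|x_n\|^2\le\|x_{n-1}\|^2-c_1\phi/2$.
\end{proof}

\subsection{Failure of CG}

\begin{theorem}\label{thm:cg}
Fix a real number $t\ne0$. For every sufficiently large even $k$, there is a $2^{-k}$-run of length $k$, with $A$ indefinite, such that
\[
\rho_0,\dots,\rho_{k-2}\ge ck^{-6},\qquad \operatorname{sign}(t)\,\rho_{k-1}\ge ck^{-6},
\]
and, for some $\gamma>0$,
\[
\frac{x_{k-1}^{\rm CG}}{\gamma}=b+O(k^{-1/2}),\qquad
\frac{x_k^{\rm CG}}{\gamma}=(1-t)b+O(k^{-1/2}),\qquad
\frac{r_{k-1}}{\|r_{k-1}\|}=-b+O(k^{-1/2}).
\]
The constants in this theorem and its proof depend only on $t$.
\end{theorem}

\begin{proof}
Let $g=1/k$, and define $T$ of order $k+1$ by
\[
\alpha_1=1,\quad \alpha_2=\dots=\alpha_{k-1}=2g,\qquad
\beta_2=\beta_k=g^2,\quad \beta_3=\dots=\beta_{k-1}=g,\quad \beta_{k+1}=1/g .
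\]
The entries $\alpha_k$ and $\alpha_{k+1}$ are chosen below.

\emph{The first $k-1$ steps.} Let $B_2$ be as in the previous proof, now of order $k-2$. Then $T_{k-1}\succeq\frac12\diag(1,gB_2)\succeq ck^{-3}I$, so $\rho_0,\dots,\rho_{k-2}\ge ck^{-3}$. The entries of $B_2^{-1}e_1$ have modulus at most one, and block elimination gives
\[
T_{k-1}^{-1}e_1=e_1+O(g\sqrt k).
\]
For $p=p(0)$, the moduli of $(gp_1,p_2,\dots,p_{k-1},gp_k)$ form an arithmetic progression that starts with $g$ and $g^{-2}$. Hence $|p_k|\asymp k^4$ and $\|p^{[k-1]}\|\asymp k^{7/2}$. It follows that
\[
\phi_{k-1}\asymp k^{-4},\qquad h_{k-1}/\phi_{k-1}=\pm e_k+O(k^{-1/2}).
\]
None of these quantities depends on $\alpha_k$.

\emph{Step $k$.} Since $\rho_{k-1}=p_k(\beta_kp_{k-1}+\alpha_kp_k)/K_k$, we can choose $\alpha_k$ so that $\rho_{k-1}=\phi_{k-1}/t$. As $|p_{k-1}|\le g|p_k|$, this choice has $\alpha_k=O(k^{-3})$. By \eqref{eq:expand},
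\begin{equation}\label{eq:cgstep}
T_k^{-1}e_1=T_{k-1}^{-1}e_1+t\,h_{k-1}/\phi_{k-1}.
\end{equation}

\emph{The vectors $u$ and $u'$.} There is $\tau\in(0,2g)$ with $\theta\triangleq g(2+\tau+1/\tau)=1+g^3\tau$. Set $\alpha_{k+1}=\theta-g^{-2}/(1-\alpha_k)<0$, and consider
\[
(1,\ g\tau,\ g\tau^2,\ \dots)\qquad\text{and}\qquad(\dots,\ g\tau^2,\ g\tau,\ 1,\ g(1-\alpha_k)).
\]
In the second sequence, the entry $1$ is in position $k$. Direct substitution shows that these sequences satisfy the eigenvalue equation for $\theta$ in rows $1,\dots,k/2$ and in rows $k/2+1,\dots,k+1$, respectively. Restrict them to the indices $\le k/2-1$ and $\ge k/2+2$, and normalize, to obtain $u$ and $u'$. The residuals are $O(\tau^{k/2-2})$, so Lemma~\ref{lem:ghost} applies with $\eps=2^{-k}$.

Since $u=e_1+O(g)$ and $u'=e_k+O(g)$, we have $Ve_k=e_1+O(g)$. Replacing $u$ by $-u$ gives $Ve_k=-e_1+O(g)$ instead. In either case $Ve_1=e_1$ and $\|V\|\le\sqrt2$. Choose the sign for which $Vh_{k-1}/\phi_{k-1}=-e_1+O(k^{-1/2})$. Applying $V$ to \eqref{eq:cgstep} and dividing $T$ by $\gamma=\|T\|\asymp k^2$ proves all the claims.
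\end{proof}

\begin{remark}[MINRES versus CG]
For $t>0$, no NPC is detected, and Theorem~\ref{thm:mono} applies with $L\asymp k$. The MINRES iterates of this run are descent directions whose norms increase up to a factor $1+O(k^{-2})$. The CG iterates come from the \emph{same} vectors and coefficients. For $t=1$ they satisfy
\[
\|x_k^{\rm CG}\|=O(k^{-1/2})\,\|x_{k-1}^{\rm CG}\| ,
\]
and for $t=2$ the direction of $x_k^{\rm CG}$ tends to $-b=\nabla m(0)$, the direction of steepest ascent. Exact CG iterates grow in norm as long as $T_k\succ0$ \cite{St83}. So, for $t=1$, the computed CG iterates cannot be close to those of any exact model.
\end{remark}

\begin{remark}[Using the NPC direction]\label{rem:uphill}
For $t=-1$, MINRES first detects NPC at iteration $k$. By Theorem~\ref{thm:npc}, $r_{k-1}$ is a true NPC direction. Yet it points uphill at the origin, so a line search along it has to test the sign of $b^\T r_{k-1}$. A safe alternative is to search along $x_j+\alpha r_j$ with $\alpha\ge0$. Since $-\nabla m(x_j)=r_j-Fy_j$, the vector $r_j$ is a descent direction for $m$ at $x_j$ whenever $\|r_j\|>\sqrt k\,\eps\|y_j\|$.
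\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The backward error analysis of the Lanczos process identifies the computed coefficients with those of an exact process. We have shown that, for MINRES, this identification extends to every iterate. The relative error is logarithmic in the precision, with optimal exponent one in general and two before NPC is detected. As a result, the curvature test and the monotonicity properties that Newton-type methods rely on survive the loss of orthogonality. Under the same error relations, CG loses both the growth of the iterate norms and the descent property.

The absolute constants in our proofs are far too large to give useful numbers in double precision, and we have not tried to reduce them. The worst relative decrease of $\|x_j\|$ before NPC lies between the orders $L^{-4}$ and $L^{-2}$, and its exact order remains open. Our counterexample for CG is indefinite, so it also leaves open whether CG obeys a similar logarithmic bound when $A\succ0$.

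\appendix
\section{Technical Lemmas}
\label{sec:appendix}

The first two proofs follow Paige \cite{P76,P10}.

\begin{proof}[Proof of Lemma~\ref{lem:paige}]
The matrix $X=TU-UT$ is upper triangular. For $j\le k$, its diagonal entry is $X_{jj}=\beta_jv_{j-1}^\T v_j-\beta_{j+1}v_j^\T v_{j+1}$. Since $V_k^\T AV_k$ is symmetric, \eqref{eq:AV} gives
\[
J^\T(X-X^\T)J=J^\T(TV^\T V-V^\T VT)J=V_k^\T F-F^\T V_k .
\]
Thus $X_{ij}=v_i^\T f_j-f_i^\T v_j$ for $i<j\le k$. The matrix $E=XJ$ has at most $k^2$ nonzero entries, each of modulus at most $2\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $Z=(I+U)^{-1}$, and let $Z_k$ be its leading $k\times k$ block, so that $ZJ=JZ_k$. Set
\[
\bar A=\diag(A,T),\qquad Q=\begin{bmatrix}VZ\\ I-Z\end{bmatrix},\qquad Q_k=QJ .
\]
From $V^\T V=Z^{-1}+Z^{-\T}-I$ we get $Q^\T Q=I$. In particular, $\|VZ\|\le1$ and $\|Z\|\le2$. Also, $Ze_1=e_1$ gives $Qe_1=b$. Since $(ZT-TZ)J=Z(TU-UT)ZJ=ZEZ_k$, \eqref{eq:AV} yields
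\[
R\triangleq\bar AQ_k-Q\wT=\begin{bmatrix}(F-VZE)Z_k\\ ZEZ_k\end{bmatrix},\qquad \|R\|\le2\|F\|+6\|E\|\le14k\eps .
\]
The matrix $Q_k^\T R=Q_k^\T\bar AQ_k-T_k$ is symmetric. Hence $H=-RQ_k^\T-Q_kR^\T(I-Q_kQ_k^\T)$ is symmetric. It satisfies $HQ_k=-R$ and $\|H\|\le2\|R\|$.
\end{proof}

The last lemma is used in Remark~\ref{rem:apriori}.

\begin{lemma}\label{lem:kappa}
If $A$ is nonsingular and $64k^4\eps\|A^{-1}\|\le1$, then $\kappa\le4k\|A^{-1}\|$.
\end{lemma}

\begin{proof}
Let $\Theta=1/(4k\|A^{-1}\|)$, so that $16k^3\eps\le\Theta$. Let $N=\wT^\T\wT+\Theta^2I=R^\T R$, with $R$ upper triangular, and put $a_j=R^{-1}e_j$. The vector $a_j$ is supported on its first $j$ entries, and the first $j-1$ entries of $Na_j$ vanish. Moreover, $\zeta=(\wT+\ii\Theta J)a_j$ is a unit vector. In particular, $\|\wT a_j\|\le1$ and $\|a_j\|\le1/\Theta$.

By \eqref{eq:normal}, the first $j-1$ entries of $(\wT-\ii\Theta J)^\T\zeta$ vanish. So the first $j$ entries of $\zeta$ form a multiple of $p^{[j]}(\ii\Theta)$, and their imaginary part is $\Theta a_j$. By \eqref{eq:iso}, the first $j$ entries of $U^\T a_j$ have norm at most $2k^2\eps/\Theta^2$. Therefore
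\[
\|a_j\|^2\le\|Va_j\|^2+\frac{4k^2\eps}{\Theta^3}\le\|Va_j\|^2+\frac1{4k\Theta^2}.
\]
By \eqref{eq:AV}, $\|AVa_j\|\le\sqrt{k+1}+\sqrt k\,\eps/\Theta\le2\sqrt k$. Hence $\|Va_j\|^2\le4k\|A^{-1}\|^2=1/(4k\Theta^2)$. Summing over $j$,
\[
\frac1{\sigma_{\min}(\wT)^2+\Theta^2}\le\operatorname{tr}N^{-1}=\sum_{j=1}^k\|a_j\|^2\le\frac1{2\Theta^2}.
\]
Thus $\sigma_{\min}(\wT)\ge\Theta$. Since $\Theta\le1$, the claim follows.
\end{proof}

\end{document}
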